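# Tight Limits on Stabilizing Transmitter Cooperation Through the Decoding Order in MIMO Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmitters on a MIMO multiple access channel achieve the largest sum rate by signaling jointly, yet some of them may gain by breaking away. For a successive interference cancellation receiver, Yerramalli, Jain and Mitra proposed two remedies: a penalty on deviating coalitions, and time sharing between decoding orders. This paper determines the worst-case limits of both, using exact utilities. As in their model, utility is transferable and a coalition is decoded at the position of its last member. Deviating coalitions have rational, merging or cautious expectations.

The worst case is taken over all channels, SNRs and numbers of users. With the best fixed order, or with equal time sharing, the penalty needed for stability is exactly 1/2 of the cooperative capacity under per-antenna power constraints and 2/3 under sum power constraints. The best time sharing reduces these fractions to exactly 1/4 and 1/2. If stability is bought with a subsidy instead, the worst-case total payment under the best time sharing is exactly twice the capacity, for either constraint. At high SNR, no time sharing gives a nonempty core even for four identical single-antenna users and one receive antenna.

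## I. Introduction

Joint signaling raises the throughput of a wireless network. When the transmitters (TXs) have different owners, it lasts only if the proceeds can be divided so that no group prefers to leave. Consider base stations of several operators that serve one receiver (RX) over a multiple access channel (MAC). If the RX uses successive interference cancellation (SIC), a group that expects to be decoded last sees no interference and can demand a large share. The RX controls the decoding order, so it is natural to ask how much stability this control can provide.

Early work on cooperation over a MAC assumed that outsiders jam a deviating coalition [2]–[4]. Randomized decoding orders were studied for non-cooperating TXs in [5]. Yerramalli, Jain and Mitra [1] modeled the actual interference by a game in partition form, and showed that a fixed decoding order can make its core empty. They suggested penalizing deviations, but did not bound the penalty. They also showed that equal time sharing gives a nonempty core when utilities are replaced by a high SNR approximation. They left open whether this holds for the exact utilities, and whether some distribution of decoding orders stabilizes a given channel.

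For general super-additive games with $K$ players, Bachrach et al. [6] showed that stability can require a total payment of about $\sqrt K$ times the value of the grand coalition, and never more than $\sqrt K$ times that value. Conditions for a nonempty $\epsilon$-core in MISO interference channels, without transferable utility, appear in [7]. The capacity retained by a subset of antennas is bounded in [8] for independent inputs. We are not aware of an earlier bound for the game of [1] that is independent of $K$.

*The main contribution of this paper is the exact worst-case penalty and payment for that game, with matching upper bounds and constructions.* Table I lists them. Here $C$ is the capacity of the grand coalition, $\epsilon$ is the least stabilizing penalty, and $\Lambda C$ is the least total payment that satisfies all coalitions.

| Power constraint | Decoding orders | $\epsilon/C$ | $\Lambda$ |
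|---|---|---|---|
| Per-antenna | best fixed order | 1/2 | 2 |
| Per-antenna | equal time sharing | 1/2 | 2 |
| Per-antenna | best time sharing | 1/4 | 2 |
| Sum | best fixed order | 2/3 | 3 |
| Sum | equal time sharing | 2/3 | 3 |
| Sum | best time sharing | 1/2 | 2 |

*Table I. Suprema over all numbers of users and antennas, channels, powers and noise levels, for rational, merging or cautious expectations. "Best" means chosen separately for each MAC.*

We also answer the two questions of [1] negatively in general. At high SNR, we characterize the channels and order distributions for which the penalty stays bounded.

Section II defines the stability measures and Section III describes the signal model. Section IV treats high SNR. Sections V and VI prove Table I for the two power constraints, and Section VII concludes.

## II. Cooperative Game Theory: Preliminaries

Let $\mathcal K=\{1,\dots,K\}$. Throughout, $S$ denotes a coalition and $B=\mathcal K\setminus S$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$. A partition form game assigns a transferable utility $v(S;T)$ to each block $S$ of each partition $T$ of $\mathcal K$. In our games the grand coalition has utility $C>0$, and $0\le v(S;T)\le C$.

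### A. Demands and cores

**Definition 1** ([1], [9]). The *demand* $v(S)$ of a proper coalition is $v(S;\{S\}\cup\rho)$, where the partition $\rho$ of $B$ is chosen as follows.

- Under *merging* expectations, $\rho=\{B\}$.
- Under *rational* expectations, $\rho$ maximizes the total utility of $B$, with ties broken arbitrarily.
- Under *cautious* expectations, $\rho$ minimizes the utility of $S$.

We set $v(\mathcal K)=C$. The *core* is the set of $x$ with $x(\mathcal K)=C$ and $x(S)\ge v(S)$ for all $S$.

Every result below holds for each of these three expectations.

### B. Games with empty cores

**Definition 2.** The *least penalty* and the *payment factor* are
$$\epsilon=\min\{t\ge0:\ \exists\, x\ge0,\ x(\mathcal K)=C,\ x(S)\ge v(S)-t\ \ \forall S\},$$
$$\Lambda=\min\{x(\mathcal K)/C:\ x\ge0,\ x(S)\ge v(S)\ \ \forall S\}.$$

The first is the least core value of [1, Sec. II-C], with nonnegative allocations. The second is the multiplicative form of the cost of stability [6]. The core is nonempty exactly when $\epsilon=0$, or equivalently $\Lambda=1$. Dividing an optimal payment by $\Lambda$ gives
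$$\epsilon\le(1-1/\Lambda)\,C.\tag{1}$$

Our lower bounds use the easy direction of the Bondareva–Shapley theorem [10], in the following form.

**Lemma 1.** If a random coalition $S$ contains each user with probability at most $s$, then
$$\Lambda\ge\frac{\mathbb E\,v(S)}{sC},\qquad \epsilon\ge\mathbb E\,v(S)-sC.$$

*Proof.* Every $x\ge0$ satisfies $\mathbb E\,x(S)\le s\,x(\mathcal K)$. Average the constraints in Definition 2. ∎

## III. Signal Model

An RX with $M$ antennas observes $Y=\sum_iG_iX_i+Z$, where $Z$ is Gaussian noise with covariance $N_0I$. A coalition $S$ has channel matrix $H_S=[G_i]_{i\in S}$ and sends a Gaussian signal with covariance $Q_S$.

Under *per-antenna constraints*, each diagonal entry of $Q_S$ has its own limit. Under *sum power constraints*, the members pool their powers, so that $\operatorname{Tr}Q_S\le P(S)$. Logarithms are natural, $(t)_+=\max(t,0)$ and $\ln_+t=(\ln t)_+$. Scalar functions act on Hermitian matrices through their eigenvalues.

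With all optimizations taken over feasible covariances, define
$$C(S)=\max_{Q_S}\ln\det\big(I+H_SQ_SH_S^H/N_0\big),$$
$$J(S)=\min_{Q_B}\max_{Q_S}\ln\frac{\det(N_0I+H_SQ_SH_S^H+H_BQ_BH_B^H)}{\det(N_0I+H_BQ_BH_B^H)}.$$
Thus $C=C(\mathcal K)$, and $J(S)\le C(S)$ is the jamming utility of [4].

### A. Decoding orders

The RX orders the users. Following [1, Sec. IV-B], each coalition is decoded at the position of its last member. If the blocks are decoded in the order $S_1,\dots,S_N$, then $S_n$ obtains
$$\ln\frac{\det\big(N_0I+\sum_{j\ge n}H_{S_j}Q_{S_j}H_{S_j}^H\big)}{\det\big(N_0I+\sum_{j>n}H_{S_j}Q_{S_j}H_{S_j}^H\big)}.\tag{2}$$
At a Nash equilibrium each block maximizes (2), starting from the last block. Strict concavity of $\ln\det$ makes the received covariances unique, and hence also the utilities.

A *schedule* is a probability distribution on orders of the users. It may depend on the channel, the powers and $N_0$. Covariances are chosen separately for each order, and $v(S;T)$ is the average equilibrium utility.

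Let $\pi_i$ be the probability that user $i$ is last. Any probability vector $\pi$ can be implemented with $K$ orders. *Equal time sharing* is the uniform schedule. It has $\pi(S)=|S|/K$, which is the weight used in [1, Theorem 4].

### B. Non-cooperative game between coalitions

**Lemma 2.** For every schedule and every proper coalition $S$,
$$\pi(S)C(S)+\pi(B)J(S)\ \le\ v(S)\ \le\ \pi(S)C(S)+\pi(B)\big(C-C(B)\big).\tag{3}$$
In particular, $v(S)\ge J(S)$.

*Proof.* Fix an order and a partition containing $S$. The utilities (2) telescope, and their sum is at most $C$.

If the last user is in $S$, then $S$ obtains $C(S)$, and its received covariance does not depend on how $B$ is split. Otherwise, the interference seen by $S$ comes from a covariance that is feasible for $B$, so $S$ obtains at least $J(S)$. Averaging gives the lower bound.

We next show that, for every order, the total utility of $B$ is largest when $B$ is one block.

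- Suppose the last user is in $S$. The total of $B$ telescopes to the rate of a block diagonal covariance against the fixed signal of $S$. A single block maximizes this rate over a larger set.
- Suppose the last user is in $B$. A single block obtains $C(B)$. For a split $B$, delete the signal of $S$ and keep all other covariances. No rate of $B$ decreases, and the new rates telescope to at most $C(B)$.

A partition of $B$ that is optimal on average is therefore optimal for every order of positive probability. Under merging or rational expectations, $B$ thus obtains $C(B)$ in each such order that ends in $B$, leaving at most $C-C(B)$ for $S$. This gives the upper bound. The cautious demand is at most the merging demand. ∎

## IV. TX Cooperation with Time Sharing at High SNR

In this section the channel is fixed, all power limits are fixed and positive, and $L=\ln(1/N_0)\to\infty$. Either type of power constraint is allowed. Let $r(S)=\operatorname{rank}H_S$ and $r=r(\mathcal K)$.

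We have $C(S)=r(S)L+O(1)$. If $S$ uses a fixed positive definite covariance and the RX projects away the range of $H_B$, we get $J(S)\ge(r-r(B))L-O(1)$. Lemma 2 then gives, uniformly over schedules,
$$v(S)=d(S)L+O(1),\qquad d(S)=\pi(S)\,r(S)+\pi(B)\big(r-r(B)\big).\tag{4}$$

### A. When is the penalty bounded?

Let $\nu_i=r-r(\mathcal K\setminus\{i\})$ count the dimensions that only user $i$ supplies, and put
$$\delta_i=r-r(\{i\})-\sum_{j\ne i}\nu_j.$$
By submodularity of rank, adding user $j$ to a set that lacks it raises the rank by at least $\nu_j$. Hence $\delta_i\ge0$ and $\nu(\mathcal K)\le r$.

**Theorem 1.** Let $\bar\delta=\sum_i\pi_i\delta_i$. Uniformly over schedules,
$$\bar\delta L/K-O(1)\le\epsilon\le\bar\delta L+O(1).$$
A fixed schedule therefore has a bounded penalty if and only if $\delta_i=0$ whenever $\pi_i>0$. If every $\delta_i$ is positive, then at all sufficiently high SNRs the core is empty for every schedule.

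*Proof.* By (4),
$$\sum_i d(\mathcal K\setminus\{i\})=\sum_i\big[(1-\pi_i)(r-\nu_i)+\pi_i(r-r(\{i\}))\big]=(K-1)r+\bar\delta.$$
Apply Lemma 1 to the complement of a uniformly random user, with $s=1-1/K$. This gives the lower bound.

For the upper bound, submodularity gives $r(S)\le r-\nu(B)$. For each $i\in B$ it also gives
$$r(B)\ge r(\{i\})+\nu(B\setminus\{i\})=r-\delta_i-\nu(S).$$
Hence $d(S)\le\nu(S)+\pi(S)(r-\nu(\mathcal K))+\bar\delta$. The allocation $x_i=[\nu_i+\pi_i(r-\nu(\mathcal K))]\,C/r$ proves the upper bound. ∎

For example, $K>M\ge2$ single-antenna users in general position have $\delta_i=M-1$ for every $i$. No time sharing stabilizes them at high SNR. The core can be empty even when all $\delta_i$ vanish.

**Proposition 1.** Let $M=1$, and let each user have one antenna, unit gain and unit power. At all sufficiently high SNRs, equal time sharing gives a nonempty core if $K=3$, while every schedule gives an empty core if $K\ge4$.

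*Proof.* A coalition of $k$ users is received with power $k^2$. For every schedule,
$$\sum_iv(\mathcal K\setminus\{i\})=(K-1)\ln\Big(1+\frac{(K-1)^2}{N_0}\Big)+\ln\Big(1+\frac{(K-1)^2}{1+N_0}\Big).$$
Subtract $(K-1)C=(K-1)\ln(1+K^2/N_0)$. The difference tends to
$$\ln\big[(1+(K-1)^2)(1-1/K)^{2(K-1)}\big].$$
For $K\ge4$ this exceeds $\ln(10/e^2)>0$, so Lemma 1 gives $\epsilon>0$.

For $K=3$ the limit is $\ln(80/81)<0$. By symmetry, equal division satisfies every pair under equal time sharing. By (3), a single user demands at most $L/3+\frac23\ln\frac94+o(1)$, which is below $C/3=L/3+\frac13\ln9+o(1)$. ∎

*Discussion:* The approximation in [1, Theorem 4] keeps only the term $\pi(S)C(S)$ of the utility. The results above show that its conclusion does not extend to the exact utilities. The stable three-user example plotted in [1] becomes unstable at high SNR once a fourth identical user is added.

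### B. The payment factor

**Theorem 2.** Let $M\ge2$. Every channel with $M$ receive antennas has a schedule with $\Lambda\le2-1/M+o(1)$ as $N_0\to0$.

Conversely, let $n\ge2$ and $s=1/M+(1-1/M)/n$. There is a channel with $Mn$ single-antenna users on which, uniformly over schedules,
$$\Lambda\ge\frac1{sM}+1-\frac1M-o(1),\qquad \frac\epsilon C\ge\frac{1-s}{M}-o(1).\tag{5}$$
Letting $n$ grow shows that $2-1/M$ cannot be improved.

*Proof.* Take the greedy rank increments $b_i=r(\{1,\dots,i\})-r(\{1,\dots,i-1\})$, and set $\pi_i=b_i/r$. Submodularity gives $b(B)\le r(B)$, so $r-r(B)\le b(S)$. Thus $d(S)\le(1+\pi(B))\,b(S)$.

Either $b(S)=0$, or $b(S)\ge1$ and $\pi(B)\le1-1/r\le1-1/M$. In both cases $d(S)\le(2-1/M)\,b(S)$. Paying user $i$ the amount $(2-1/M)b_iL$ plus a large constant meets all demands.

For the converse, take $M$ groups of $n$ users with unit powers. Every user in group $j$ has the $j$th standard basis vector as its channel. Let $S$ consist of a uniformly random group together with one uniformly random user from each other group.

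Each user lies in $S$ with probability $s$, so $\mathbb E\,\pi(S)=s$ for every schedule. Also $r(S)=M$ and $r(B)=M-1$. By (4), $\mathbb E\,d(S)=1+(M-1)s$. Since $C=ML+O(1)$, Lemma 1 gives (5). ∎

## V. TX Cooperation Game with Per-Antenna Power Constraints

We now allow any SNR. Rank arguments no longer suffice, because a departing coalition also removes beamforming gain from those who stay.

### A. Properties

The following inequality controls that loss. Its proof compares two eigenbases, as in the usual proof of Klein's inequality.

**Lemma 3.** If $0\preceq\Gamma\prec I$ and $0\preceq U\preceq I$, then
$$\ln\det\big(I-\Gamma+(I-U)\Gamma(I-U)\big)\ge-\operatorname{Tr}\big[U\big(\Gamma-\ln(I-\Gamma)\big)\big].$$

*Proof.* Put $\kappa(\gamma)=-\ln(1-\gamma)-\gamma\ge0$. We first show that, for $0\le\gamma<1$ and every real $t$,
$$\ln\big(1-\gamma+\gamma(1-t)^2\big)+2\gamma t+\kappa(\gamma)t^2\ge0.\tag{6}$$
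The left side vanishes at $\gamma=0$. With $\omega=t(2-t)\le1$, its derivative in $\gamma$ is
$$\frac{t^2}{1-\gamma}-\frac{\gamma\omega^2}{1-\gamma\omega}=\frac{t^2\,\big(1-\gamma(2-t)\big)^2}{(1-\gamma)(1-\gamma\omega)}\ge0.$$
This proves (6).

Let $e_k$ be orthonormal eigenvectors of $\Gamma$, with eigenvalues $\gamma_k$. Let $f_j$ be orthonormal eigenvectors of $I-\Gamma+(I-U)\Gamma(I-U)$, with eigenvalues $\xi_j$. Put $\alpha_{jk}=f_j^He_k$ and $\beta_{jk}=f_j^HUe_k$. Then
$$\xi_j=\sum_k\big[(1-\gamma_k)|\alpha_{jk}|^2+\gamma_k|\alpha_{jk}-\beta_{jk}|^2\big],\qquad\sum_k|\alpha_{jk}|^2=1.$$
Drop the terms with $\alpha_{jk}=0$, and put $t_{jk}=\operatorname{Re}(\beta_{jk}/\alpha_{jk})$ for the others. Concavity of the logarithm and (6) give
$$\begin{aligned}\ln\xi_j&\ge\sum_{k:\,\alpha_{jk}\ne0}|\alpha_{jk}|^2\ln\big(1-\gamma_k+\gamma_k(1-t_{jk})^2\big)\\&\ge-\sum_k\big[2\gamma_k\operatorname{Re}(\bar\alpha_{jk}\beta_{jk})+\kappa(\gamma_k)|\beta_{jk}|^2\big].\end{aligned}$$
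Summing over $j$ gives the lower bound $-2\operatorname{Tr}(U\Gamma)-\operatorname{Tr}(U^2\kappa(\Gamma))$. The lemma follows because $U^2\preceq U$. ∎

We next construct two vectors of payments from the optimal signal of the grand coalition. The first, $\ell$, prices power at its Lagrange multipliers, an idea due to Owen [11]. The second, $y$, divides the capacity itself.

**Proposition 2.** Under per-antenna constraints there are vectors $0\le\ell\le y$ with $y(\mathcal K)=C$ such that, for every $S$,
$$C(S)\le C-\ell(B),\qquad C-C(B)\le y(S)+\ell(S).\tag{7}$$

*Proof.* Rescale so that $N_0=1$, and delete antennas with zero power or a zero channel column. Let $H=H_{\mathcal K}$, let $Q$ attain $C$, and put $W=I+HQH^H$.

The Karush–Kuhn–Tucker conditions (cf. [12]) give a diagonal matrix $D$ with
$$H^HW^{-1}H\preceq D,\qquad(D-H^HW^{-1}H)Q=0,\qquad D_{aa}(P_a-Q_{aa})=0,$$
where $P_a$ is the limit of antenna $a$. The first condition forces $D\succ0$. Define
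$$F=W^{-1/2}HD^{-1/2},\qquad\tilde Q=D^{1/2}QD^{1/2},\qquad\Gamma=I-W^{-1}=F\tilde QF^H.$$
Then $F^HF\preceq I$ and $F^HF\tilde Q=\tilde Q$. It follows that
$$\tilde Q=F^H\Gamma F,\qquad FF^H\Gamma=\Gamma.\tag{8}$$

Let $F_S$ consist of the columns of $F$ owned by $S$, and put $U_S=F_SF_S^H$. These matrices are additive in $S$ and satisfy $0\preceq U_S\preceq I$. Set
$$\ell_i=\operatorname{Tr}(U_{\{i\}}\Gamma),\qquad y_i=\operatorname{Tr}(U_{\{i\}}\ln W).$$
Since $\ln W=-\ln(I-\Gamma)\succeq\Gamma\succeq0$, we have $0\le\ell\le y$. The matrices $\ln W$ and $\Gamma$ have the same range, so (8) gives $y(\mathcal K)=\operatorname{Tr}\ln W=C$ and $\ell(\mathcal K)=\operatorname{Tr}\Gamma$. It also shows that $\ell(S)$ is the sum of $\tilde Q_{aa}=D_{aa}P_a$ over the antennas of $S$.

For any feasible $Q_S$, the tangent bound for $\ln\det$ at $W$ gives
$$\ln\det(I+H_SQ_SH_S^H)\le C-\operatorname{Tr}\Gamma+\operatorname{Tr}(H_S^HW^{-1}H_SQ_S)\le C-\ell(\mathcal K)+\ell(S).$$
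This is the first inequality in (7).

For the second, let $B$ use its principal submatrix $Q_B$ of $Q$, which is feasible. By (8),
$$W^{-1/2}(I+H_BQ_BH_B^H)W^{-1/2}=I-\Gamma+U_B\Gamma U_B=I-\Gamma+(I-U_S)\Gamma(I-U_S).$$
Lemma 3 now gives $C(B)-C\ge-\ell(S)-y(S)$. ∎

### B. Stability

**Theorem 3.** Under per-antenna constraints:

(a) On every MAC, every schedule has $\Lambda\le2$ and $\epsilon\le C/2$.

(b) On every MAC, a schedule with $\pi_i=y_i/C$ has $\epsilon\le C/4$.

(c) For each $\eta>0$ there is a MAC with one antenna per node on which every fixed order, and equal time sharing, has $\Lambda>2-\eta$ and $\epsilon>(1/2-\eta)C$.

(d) For each $\eta>0$ there is a MAC on which every schedule has $\Lambda>2-\eta$. There is also a MAC with $M=2$ on which every schedule has $\epsilon>(1/4-\eta)C$.

*Proof.* Put $x_i=\ell_i+\pi_i(C-\ell(\mathcal K))$. Then $x\ge0$ and $x(\mathcal K)=C$. Substituting (7) into (3) gives
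$$v(S)\le x(S)+\pi(B)\,y(S).$$
The payment $x+y$ has total $2C$ and meets all demands. With (1), this proves (a). If $\pi=y/C$, then $\pi(B)y(S)=C\,\pi(S)\pi(B)\le C/4$, which proves (b).

For (c), let $N_0=1$ and $k\ge2$, and let $n$ be a large multiple of $k$. Take $n$ active users with unit gain and unit power, and $n^2$ idle users with zero gain. Then $C=\ln(1+n^2)$. Split the active users into equal groups $\mathcal E_1,\dots,\mathcal E_k$.

For a fixed order, let $\mathcal D$ consist of the last user. For equal time sharing, let $\mathcal D$ be the set of idle users. In both cases $\pi(\mathcal D)\ge n/(n+1)$, and $\mathcal D$ contains at most one active user. By Lemma 2,
$$v(\mathcal D\cup\mathcal E_j)\ge\frac n{n+1}\ln\Big(1+\frac{n^2}{k^2}\Big),\qquad v(\mathcal K\setminus\mathcal D)\ge\ln\Big(1+\frac{(n-1)^2}2\Big).$$
Both bounds are $(1-o(1))C$ as $n\to\infty$.

Choose $\mathcal K\setminus\mathcal D$ with probability $1/2$, and each $\mathcal D\cup\mathcal E_j$ with probability $1/(2k)$. Lemma 1 applies with $s=1/2+1/(2k)$. Taking $k$ large and then $n$ large proves (c).

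Part (d) follows from (5) with $n$ large and $N_0$ small. Take $M$ large for the first claim and $M=2$ for the second. ∎

## VI. TX Cooperation Game with Sum Power Constraints

With pooled power, a group can be indispensable in two separate ways: it can own the useful antennas, or it can own the power. This is why the constants are larger.

### A. Properties

Let $w$ be the water level of the grand coalition. Put
$$A_S=wH_SH_S^H/N_0,\qquad A=A_{\mathcal K},\qquad m=P(\mathcal K)/w,\qquad p_i=P_i/P(\mathcal K).$$
We restrict all matrices to the range of $A$, so that $A\succ0$. By the definition of $w$, the matrix $\Gamma=(I-A^{-1})_+$ has trace $m$, and $C=\operatorname{Tr}\ln_+A$.

Water-filling capacity depends only on the total power and the nonzero singular values of the channel [13]. Hence
$$C(S)=\max\{\ln\det(I+VA_S):V\succeq0,\ \operatorname{Tr}V\le p(S)\,m\}.\tag{9}$$
Let $c(t)$ be the same maximum with $A$ in place of $A_S$ and $t$ in place of $p(S)$. The function $c$ is concave, with $c(0)=0$ and $c(1)=C$. Also $C(S)\le c(p(S))$.

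In this section, define
$$U_S=A^{-1/2}A_SA^{-1/2},\qquad y_i=\operatorname{Tr}(U_{\{i\}}\ln_+A).$$
Then $U_S+U_B=I$, $y\ge0$ and $y(\mathcal K)=C$. For a given $S$, we abbreviate $p=p(S)$ and $q=1-p$.

If $q>0$, let $z$ solve $\operatorname{Tr}(zI-A^{-1})_+=qm$. Water-filling gives
$$c(q)=\operatorname{Tr}\ln_+(zA),\qquad q\le z\le1.\tag{10}$$
The bounds on $z$ follow from $\operatorname{Tr}(qI-A^{-1})_+\le qm\le\operatorname{Tr}(I-A^{-1})_+$.

**Lemma 4.** $C(B)\ge c(q)-y(S)$.

*Proof.* The case $q=0$ is trivial. Otherwise use $V=(zI-A^{-1})_+$ in (9) for the coalition $B$, and put $E=VA\succeq0$. Then
$$C(B)\ge\ln\det\big(I+U_B^{1/2}EU_B^{1/2}\big)\ge\operatorname{Tr}\big[U_B\ln(I+E)\big].$$
The second step is a case of Jensen's trace inequality [14]. To check it, take orthonormal eigenvectors $f_j$ of $U_B^{1/2}EU_B^{1/2}$ and put $u_j=U_B^{1/2}f_j$. Since $\|u_j\|\le1$, concavity gives $\ln(1+u_j^HEu_j)\ge u_j^H\ln(I+E)\,u_j$. Now sum over $j$.

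Finally, $\ln(I+E)=\ln_+(zA)\preceq\ln_+A$. Substituting $U_B=I-U_S$ and using (10) proves the claim. ∎

The next lemma weighs what a coalition gains when it is decoded last against the loss caused by withdrawing its power.

**Lemma 5.** $p\,C(S)+q\,\big(C-c(q)\big)\le p\,\big(C+y(S)\big)$.

*Proof.* The cases $p=0$ and $p=1$ are immediate. For $0<p\le1/2$, concavity of $c$ gives $(C-c(q))/p\le(C-c(p))/q$. Together with $C(S)\le c(p)$, this proves the claim.

Now let $1/2<p<1$. Define the nondecreasing function $\phi(a)=\ln_+a-(1-1/a)_+$, with $\phi(0)=0$. For $X\succeq0$, Hadamard's inequality in an eigenbasis of $X$ gives
$$\Phi(X):=\operatorname{Tr}\phi(X)=\max_{V\succeq0}\big[\ln\det(I+VX)-\operatorname{Tr}V\big].\tag{11}$$
Note that $C=m+\Phi(A)$.

We first bound $C-c(q)$. By (10),
$$c(q)=\Phi(zA)+qm/z\ge\Phi(qA)+qm.$$
The function $u\mapsto\Phi(A/u)=\max_{V\succeq0}[\ln\det(I+VA)-u\operatorname{Tr}V]$ is convex on $u>0$. Comparing its values at $1<2<1/q$ gives
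$$q\,[\Phi(A)-\Phi(qA)]\le p\,[\Phi(A)-\Phi(A/2)].$$
Therefore
$$q\,\big(C-c(q)\big)\le pqm+p\,[\Phi(A)-\Phi(A/2)].\tag{12}$$

We next bound $C(S)$. From $I-\Gamma\preceq A^{-1}$ and $A_S\preceq A$ we get $A_S^{1/2}(I-\Gamma)A_S^{1/2}\preceq I$, that is,
$$A_S\preceq I+A_S^{1/2}\Gamma A_S^{1/2}.$$
Also $\phi(1+t)\le\ln(1+t/2)$ for $t\ge0$. Indeed, both sides vanish at zero, and their derivatives satisfy $t/(1+t)^2\le1/(2+t)$.

Put $V=\Gamma^{1/2}U_S\Gamma^{1/2}$. Using monotonicity of eigenvalues, then the fact that $\Gamma$ commutes with $A$, and then (11), we obtain
$$\Phi(A_S)\le\ln\det(I+\Gamma A_S/2)=\ln\det(I+VA/2)\le\Phi(A/2)+\operatorname{Tr}(U_S\Gamma).$$
Since $\Gamma\preceq\ln_+A$, the last trace is at most $y(S)$. By (9) and (11),
$$C(S)\le pm+\Phi(A_S)\le pm+\Phi(A/2)+y(S).\tag{13}$$
Adding $p$ times (13) to (12) gives the bound $p\,[m+\Phi(A)+y(S)]=p\,(C+y(S))$. ∎

### B. Stability

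**Theorem 4.** Under sum power constraints:

(a) On every MAC, every schedule has $\Lambda\le3$ and $\epsilon\le2C/3$.

(b) On every MAC, a schedule with $\pi_i=P_i/P(\mathcal K)$ has $\Lambda\le2$ and $\epsilon\le C/2$.

(c) For each $\eta>0$ there is a MAC with one antenna per node on which every fixed order, and equal time sharing, has $\Lambda>3-\eta$ and $\epsilon>(2/3-\eta)C$. On the same MAC, every schedule has $\Lambda>2-\eta$ and $\epsilon>(1/2-\eta)C$.

*Proof.* Lemmas 2 and 4 give
$$v(S)\le\pi(S)\,C(S)+\pi(B)\big[C-c(q)+y(S)\big].$$
Since $c(q)\ge qC$, this is at most $C\pi(S)+Cp(S)+y(S)$. The payments $C\pi_i+Cp_i+y_i$ have total $3C$, so $\Lambda\le3$.

If $\pi_i=p_i$, Lemma 5 improves the bound to $v(S)\le Cp(S)+y(S)$, so $\Lambda\le2$. The penalty bounds in (a) and (b) follow from (1).

For (c), let $N_0=1$ and $k\ge2$, and let $n$ be a large multiple of $k$. Take three kinds of users:

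- a set $\mathcal P$ of $n$ users with unit power and zero gain;
- a set $\mathcal G$ of $n$ users with zero power and gain $1/\sqrt n$;
- $n^2$ idle users with zero power and zero gain.

The largest received power of a coalition $S$ is $|S\cap\mathcal P|\,|S\cap\mathcal G|/n$. In particular, $C=\ln(1+n)$.

Split $\mathcal P\cup\mathcal G$ into groups $\mathcal E_1,\dots,\mathcal E_k$, each with $n/k$ users of either kind. Let $\mathcal D$ consist of the last user for a fixed order, and of the idle users for equal time sharing. Consider the coalitions
$$\mathcal D\cup\mathcal E_j,\qquad(\mathcal P\setminus\mathcal D)\cup\mathcal E_j,\qquad(\mathcal G\setminus\mathcal D)\cup\mathcal E_j,\qquad j=1,\dots,k.$$
Each of them can deliver received power at least $n/k^2$.

A coalition of the first type is decoded last with probability at least $n/(n+1)$. One of the second type leaves at most one member of $\mathcal P$ outside, and one of the third type leaves at most one member of $\mathcal G$ outside. The last two types therefore face interference of power at most $1$. By Lemma 2, all $3k$ demands are at least
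$$\frac n{n+1}\ln\Big(1+\frac n{2k^2}\Big)=(1-o(1))\,C\qquad(n\to\infty).$$
A uniform choice among these coalitions contains each user with probability at most $1/3+1/k$. Lemma 1 proves the first claim when $k$ and then $n$ are large.

For an arbitrary schedule, take $\mathcal D=\emptyset$ and use only the last two types. Their demands were bounded through $v(S)\ge J(S)$, which holds for every schedule. Lemma 1 with $s=1/2+1/k$ proves the second claim. ∎

### C. Discussion

*1) Which schedule should the RX use?* In the worst case, equal time sharing is no better than a fixed order. Under per-antenna constraints, it is worst-case optimal to decode user $i$ last with probability $y_i/C$. Under sum power constraints, it is worst-case optimal to do so with probability proportional to $P_i$. The last lower bound in Theorem 4 uses only $v(S)\ge J(S)$. It therefore persists even if the decoding order may depend arbitrarily on the partition.

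*2) Computation.* The schedules and payments in Theorems 3 and 4 come from a single convex program, the capacity problem of the grand coalition. No enumeration of coalitions is needed.

*3) Scope.* The zero gains and powers in the examples can be replaced by small positive numbers, since $C(S)$ and $J(S)$ are continuous in these parameters. The constants are approached as the number of users grows, and we have not determined the best constants for a fixed $K$.

The upper bounds do not extend to the singleton expectations of [1]. Let $M=1$, and place $n$ active users ahead of $n$ idle users in a fixed order. When all outsiders stay single, a pair consisting of one active and one idle user is decoded free of interference. There are $n$ disjoint such pairs, so $\Lambda\ge n-o(1)$ at high SNR.

## VII. Conclusions

For the SIC game of [1] with rational, merging or cautious expectations, time sharing between decoding orders does not in general restore stability. The instability is nevertheless bounded by constants that do not depend on the number of users, the number of antennas or the SNR. Optimal time sharing lowers the worst-case penalty from $C/2$ to $C/4$ under per-antenna constraints, and from $2C/3$ to $C/2$ under sum power constraints. Its worst-case payment is $2C$ in both cases, and no schedule improves on these values.
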